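\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\Ninf}{\mathbb{N}^{\infty}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ALCI}{\ensuremath{\mathcal{ALCI}}}
\newcommand{\ALCIF}{\ensuremath{\mathcal{ALCIF}}}
\newcommand{\ELI}{\ensuremath{\mathcal{ELI}}}
\newcommand{\Horn}{\ensuremath{\mathcal{ELIF}_{\bot}}}
\newcommand{\Lite}{\ensuremath{\textrm{DL-Lite}_{\mathcal{F}}}}
\newcommand{\Sp}{\mathsf{Sp}}
\newcommand{\iv}[2]{\llbracket #1,#2\rrbracket}
\newcommand{\one}{{\leq}1\,}

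\title{Shapes of Cardinality Spectra without Cycle Reversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectrum of a concept name over a description logic knowledge base collects the sizes that its extension takes in the models.
Mani\`ere and Przyby{\l}ko characterized these sets for \ALCIF.
They also proved, by cycle reversion, that over the Horn fragment \Horn\ a spectrum containing a positive integer contains all sufficiently large integers.
We give short, self-contained proofs of both theorems.
For the second, we observe that the non-empty subsets of size at most $k$ of a model form a model again.
A concept with $n\geq 2$ instances, $n$ finite, thus has $2^n-2$ instances for $k=n-1$ and $2^n-1$ instances for $k=n$, and closure under addition does the rest.
The same construction gives the known restrictions on spectra of roles over \Horn, and of concepts and roles over \Lite.
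\end{abstract}

\section{Introduction}

Querying data through a description logic (DL) ontology means taking into account all models of a knowledge base (KB).
When the query counts \citep{KR15,BMT20}, different models return different numbers.
\citet{MP25} proposed to study the set of all these numbers, the \emph{spectrum} of the query.
They concentrated on cardinality queries, which ask for the number of instances of one concept name or role name.

Two theorems stand at the center of their analysis.
Apart from $\emptyset$ and $\{0\}$, the spectra of concept names over \ALCIF\ are exactly the subsets of $\NN\cup\{\infty\}$ that contain $\infty$ and are closed under addition (their Theorem~1).
Over the Horn fragment \Horn, a spectrum that contains a positive integer misses only finitely many integers (their Theorem~4).

The second theorem is by far the harder one.
Its proof, the only one we know of, adapts the cycle reversion technique of finite model reasoning \citep{CKV90,Ros08,ILS14}; a related adaptation to models in which only selected concepts are finite appears in \citep{GGI19}.
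The TBox is normalized and its relevant cycles are reversed.
A model is then grown by three completion rules, which call for invariants and a termination argument, and a second run of the rules adds exactly one instance of the concept.
The next example suggests that the model we start from already contains all that is needed.

\begin{example}\label{ex:intro}
Let $\T$ consist of the axioms
\[
\top\sqsubseteq C\sqcap\exists r.\top,\qquad
A\sqsubseteq\exists r.B,\qquad
B\sqsubseteq\exists r.A,\qquad
A\sqcap B\sqsubseteq\bot,\qquad
\top\sqsubseteq\one r^-.\top .
\]
An $r$-cycle on two elements, $d$ in $A$ and $e$ in $B$, is a model.
With the further axiom $\top\sqsubseteq A\sqcup B$, all finite models would have even size.
Without it, we may add the \emph{set} $\{d,e\}$ as a third element.
It belongs to $C$, the only concept name that $d$ and $e$ share, and it carries an $r$-loop, because $r$ maps $\{d,e\}$ onto itself.
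The result is a model of size three.
\end{example}

\paragraph{Contributions.}
We reprove both theorems in full.
The proof for \Horn\ (Section~\ref{sec:horn}) consists of one definition, one lemma and a count of subsets.
It uses no normal form, no types and no iterative construction.
For \ALCIF\ (Section~\ref{sec:alcif}), we keep the idea of \citet{MP25} of enforcing cycles of prescribed lengths, and we replace their binary counters by one concept name per position on a cycle.

Their other restrictions on shapes that rest on cycle reversion concern \Lite\ and role cardinality queries.
We derive these from the same lemma in Sections~\ref{sec:lite} and~\ref{sec:roles}.
We also show that the number $2^n-1$ in our argument cannot be lowered when $n$ is prime.
Their complexity results are outside the scope of this paper.

Our tool is the classical \emph{power structure} \citep{Bri93}, restricted to sets of bounded size.
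In constraint satisfaction, the power structure characterizes arc consistency and is tied to totally symmetric operations \citep{FV98,DP99}; see also \citep{CDG11}.
The closest use in DLs that we know of is due to \citet{JPWZ19}.
Their Horn simulations relate sets of elements to single elements, and are built from the two conditions of Definition~\ref{def:power} below.
What we add is that the bounded power structure preserves \Horn\ KBs, functionality included, and that varying the bound produces consecutive answers.
The plan of looking for two consecutive answers is that of \citet{MP25}.

\section{Preliminaries}

We let $\Ninf=\NN\cup\{\infty\}$, where $0\in\NN$ and $x+\infty=\infty+x=\infty$.
We write $\iv{a}{b}$ for $\{x\in\Ninf\mid a\leq x\leq b\}$.
A \emph{subsemigroup} of $\Ninf$ is a subset closed under addition.
The sets $\emptyset$ and $\{0\}$ are called \emph{trivial}.

\begin{lemma}\label{lem:consecutive}
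If a subsemigroup of $\Ninf$ contains two positive integers $a$ and $a+1$, then it contains every integer $m\geq a^2$.
\end{lemma}

\begin{proof}
Write $m=ua+v$ with $0\leq v<a\leq u$. Then $m=(u-v)a+v(a+1)$.
\end{proof}

\subsection{The description logics}

A \emph{role} is a role name $r$ or its inverse $r^-$, and $(r^-)^-=r$.
\ALCI\ concepts are built from $\top$ and concept names using $\neg D$, $D\sqcap E$ and $\exists r.D$, for $r$ a role.
We use the customary abbreviations $\bot$, $D\sqcup E$ and $\exists r=\exists r.\top$.
An \ELI\ concept is one built without negation.

An \ALCIF\ \emph{TBox} is a finite set of \emph{inclusions} $D\sqsubseteq E$ and \emph{functionality restrictions} $D\sqsubseteq\one r.E$, with $D,E$ \ALCI\ concepts and $r$ a role.
We write $D\equiv E$ for a pair of opposite inclusions.
In an \Horn\ TBox, $D$ and $E$ are \ELI\ concepts or $\bot$.
A \Lite\ TBox is an \Horn\ TBox whose axioms have the forms $B\sqsubseteq B'$, $B\sqcap B'\sqsubseteq\bot$ and $\top\sqsubseteq\one r.\top$.
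Here $B,B'$ are \emph{basic concepts}, that is, concept names or concepts $\exists r$.
An \emph{ABox} is a finite set of assertions $A(a)$ and $r(a,b)$, with $A$ a concept name, $r$ a role name and $a,b$ individual names.
A \emph{KB} is a pair of a TBox and an ABox.

Interpretations $\I=(\Delta^\I,\cdot^\I)$ and models are as usual \citep{BHLS17}.
Domains are non-empty and may be infinite, and each individual name of the ABox denotes itself.
We call $e$ an \emph{$r$-successor} of $d$ if $(d,e)\in r^\I$.
The restriction $D\sqsubseteq\one r.E$ holds if no element of $D^\I$ has two $r$-successors in $E^\I$.
The role $r$ is \emph{functional in $\I$} if $\I$ satisfies $\top\sqsubseteq\one r.\top$.

\subsection{Cardinality queries and their spectra}

For a concept name or role name $P$, the \emph{cardinality query} $q_P$ has answer $|P^\I|\in\Ninf$ in $\I$, where every infinite size counts as $\infty$.
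Its \emph{spectrum} over a KB $\K$ is
\[
\Sp_\K(q_P)=\{\,|P^\I| \mid \I\models\K\,\}.
\]
For a DL $\mathcal L$, a set is \emph{$\mathcal L$-concept realizable} if it equals $\Sp_\K(q_C)$ for some $\mathcal L$ KB $\K$ and concept name $C$.
The term \emph{$\mathcal L$-role realizable} is defined in the same way.
The following observation is from \citep{MP25}, and we include its proof.

\begin{lemma}\label{lem:sum}
The spectrum of a cardinality query over an \ALCIF\ KB is a subsemigroup of $\Ninf$.
If it is non-trivial, then it contains $\infty$.
\end{lemma}

\begin{proof}
Form a disjoint union of models, reading the individual names in the first summand.
Every element keeps its successors and hence, by induction on concepts, the concepts it satisfies.
So the union is a model, and its answer is the sum of the answers in the summands.
Two summands give closure under addition.
Infinitely many copies of a model with non-zero answer give $\infty$.
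\end{proof}

\section{Spectra of concept names}

\subsection{\ALCIF\ KBs and labeled cycles}\label{sec:alcif}

We start with the characterization for the full logic.

\begin{theorem}[{\citealp[Theorem~1]{MP25}}]\label{thm:alcif}
Let $V\subseteq\Ninf$ be non-trivial.
Then $V$ is \ALCIF-concept realizable if and only if $V$ is closed under addition and $\infty\in V$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:sum} gives the `only if' direction.
For the converse, let $W$ be the set of positive integers in $V$.
It suffices to find a TBox over which, with the empty ABox, $q_C$ has spectrum $W\cup\{0,\infty\}$.
Indeed, if $0\notin V$, we then add the assertion $C(a)$.
This removes exactly the value $0$, since any instance of $C$ can be renamed to $a$.

If $W=\emptyset$, take the axioms
\[
C\sqsubseteq\exists r.(C\sqcap A)\sqcap\exists r.(C\sqcap\neg A),\qquad \top\sqsubseteq\one r^-.\top .
\]
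In a model $\I$, each instance of $C$ has two $r$-successors in $C^\I$, and no successor is shared.
Thus $2|C^\I|\leq|C^\I|$, and the answer is $0$ or $\infty$.
An isolated point outside $C$ and the infinite binary tree attain these values.

If $W\neq\emptyset$, let $G$ consist of the least element of $W$ in each residue class modulo $\min W$ that meets $W$.
The set $G$ is finite.
It generates $W$, because every element of $W$ is an element of $G$ plus a non-negative multiple of $\min W\in G$.
Take a concept name $A_{g,i}$ for each $g\in G$ and $i\in\mathbb Z/g\mathbb Z$.
Declare these names pairwise disjoint, and add
\[
C\equiv\bigsqcup_{g,i}A_{g,i},\qquad
A_{g,i}\sqsubseteq\exists r.A_{g,i+1},\qquad
\top\sqsubseteq\one r^-.\top .
\]
In a model $\I$, choosing successors injects $A_{g,i}^\I$ into $A_{g,i+1}^\I$.
So if $C^\I$ is finite, the $g$ sets $A_{g,i}^\I$ have a common size $m_g$, and $|C^\I|=\sum_{g\in G}g\,m_g\in W\cup\{0\}$.
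Conversely, an isolated point outside $C$ gives the answer $0$, and an $r$-cycle labeled $A_{g,0},\dots,A_{g,g-1}$ gives the answer $g$.
By Lemma~\ref{lem:sum}, the spectrum contains all of $W\cup\{0,\infty\}$.
\end{proof}

The theorem does not constrain the size of the TBox.
Ours is polynomial in the values of the generators, whereas the counters of \citet{MP25} aim at their binary length.

\subsection{\Horn\ KBs and sets of bounded size}\label{sec:horn}

The proof above uses a disjunction to say that every instance of $C$ lies on a labeled cycle.
In the Horn fragment, periodic behavior disappears.

\begin{theorem}[{\citealp[Theorem~4]{MP25}}]\label{thm:horn}
Every non-trivial \Horn-concept realizable set is $\{\infty\}$, $\{0,\infty\}$, or of the form $S\cup\iv{M}{\infty}$ with $M\in\NN$ and $S\subseteq\iv{0}{M}$.
\end{theorem}

To prove it, we turn Example~\ref{ex:intro} into a general construction.

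\begin{definition}\label{def:power}
Let $\I$ be an interpretation and $k\geq1$ an integer.
The domain of the interpretation $\I_k$ consists of the sets $X\subseteq\Delta^\I$ with $1\leq|X|\leq k$.
For a concept name $A$, we put $X\in A^{\I_k}$ iff $X\subseteq A^\I$.
For a role name $r$, we put $(X,Y)\in r^{\I_k}$ iff, in $\I$,
\begin{enumerate}
\item[(R1)] every element of $X$ has an $r$-successor in $Y$, and
\item[(R2)] every element of $Y$ is an $r$-successor of some element of $X$.
\end{enumerate}
For each individual name $a$ of the ABox, the singleton $\{a\}$ is renamed to $a$.
\end{definition}

Exchanging $X$ with $Y$ and $r$ with $r^-$ exchanges (R1) with (R2).
The two conditions therefore also describe $r^{\I_k}$ when $r$ is an inverse role.

\begin{lemma}\label{lem:power}
Let $\I$ be an interpretation and $k\geq1$.
\begin{enumerate}
\item If $D$ is an \ELI\ concept or $\bot$, and $X\in\Delta^{\I_k}$, then $X\in D^{\I_k}$ iff $X\subseteq D^\I$.
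\item If $\I$ is a model of an \Horn\ KB, then so is $\I_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove Point~1 by induction on $D$.
The cases of $\top$, concept names and conjunctions are immediate, and the case of $\bot$ holds because $X\neq\emptyset$.
Let $D=\exists r.E$.
If $X$ has an $r$-successor $Y\in E^{\I_k}$, then $Y\subseteq E^\I$ by induction, so $X\subseteq D^\I$ by (R1).
Conversely, let $X\subseteq D^\I$.
Choose one $r$-successor in $E^\I$ for each element of $X$, and let $Y$ be the set of chosen elements.
Then $1\leq|Y|\leq|X|\leq k$, the pair $(X,Y)$ satisfies (R1) and (R2), and $Y\in E^{\I_k}$ by induction.
Hence $X\in D^{\I_k}$.

For Point~2, the ABox holds because the singletons form a copy of $\I$, and the inclusions hold by Point~1.
Consider a restriction $D\sqsubseteq\one r.E$ of the TBox, and let $X\in D^{\I_k}$ have $r$-successors $Y,Y'\in E^{\I_k}$.
Take $e\in Y$.
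By (R2), $e$ is an $r$-successor of some $d\in X$.
By (R1), this $d$ has an $r$-successor $e'\in Y'$.
Point~1 gives $d\in D^\I$ and $e,e'\in E^\I$, so $e=e'$ since $\I$ satisfies the restriction.
Thus $Y\subseteq Y'$, and $Y=Y'$ by symmetry.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:horn}]
Let $V=\Sp_\K(q_C)$ be non-trivial, with $\K$ an \Horn\ KB.
By Lemma~\ref{lem:sum}, $V$ contains $\infty$ and is closed under addition.
If $V$ contains no positive integer, it is $\{\infty\}$ or $\{0,\infty\}$.
Otherwise it contains an integer $n\geq2$, by doubling if necessary.
Let $\I$ be a model of $\K$ with $|C^\I|=n$.

By Lemma~\ref{lem:power}, $\I_n$ and $\I_{n-1}$ are models of $\K$.
The instances of $C$ in $\I_n$ are the non-empty subsets of $C^\I$, and those in $\I_{n-1}$ are the non-empty proper subsets.
So $V$ contains $2^n-1$ and $2^n-2$.
By Lemma~\ref{lem:consecutive}, we may take $M=(2^n-2)^2$ and $S=V\cap\iv{0}{M}$.
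\end{proof}

Note that $\I$ may be infinite, as only $C^\I$ enters the count.
The proof also shows that not every subsemigroup of the permitted form is realizable.
For instance, $\{2\}\cup\iv{4}{\infty}$ is not, since the answer $2$ forces the answer $3$.

One may wonder whether the exponential jump from $n$ to $2^n-1$ is an artifact of the method.
The next statement, which is not used elsewhere, shows that it is not.

\begin{proposition}\label{prop:tight}
For every prime $p$, some \Horn-concept realizable set contains $p$ and has $2^p-1$ as its least integer not divisible by $p$.
\end{proposition}

\begin{proof}
Let $U=\{1,\dots,p\}$.
Take a concept name $A_X$ for each $X\subseteq U$, a role name $r_f$ for each map $f\colon U\to U$, and the empty ABox.
The TBox contains, for all $X$, $Y$ and $f$,
\[
\top\sqsubseteq A_U,\quad
A_\emptyset\sqsubseteq\bot,\quad
A_X\sqcap A_Y\equiv A_{X\cap Y},\quad
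\exists r_f.A_Y\equiv A_{f^{-1}(Y)},\quad
\top\sqsubseteq\one r_f.\top,
\]
as well as $\top\sqsubseteq\one r_f^-.\top$ when $f$ is bijective.
We count $A_U$, that is, the whole domain.
Interpreting $A_X$ by $X$ and $r_f$ by $f$ gives a model on $U$.
So the spectrum contains $p$ and, by Lemma~\ref{lem:power}, also $2^p-1$, which is $1$ modulo $p$.

Let $\I$ be any finite model.
By the first three axioms, each element $d$ has a non-empty set $t(d)\subseteq U$ such that $d\in A_X^\I$ iff $t(d)\subseteq X$.
By the last two, $r_f^\I$ is a total function and $t(r_f^\I(d))=f(t(d))$.
This function is injective when $f$ is bijective, so the number of elements $d$ with $t(d)=X$ depends only on $|X|$.
Call it $m_{|X|}$. Then
\[
|\Delta^\I|=\sum_{i=1}^p m_i\binom pi\equiv m_p \pmod p .
\]
If $p$ does not divide $|\Delta^\I|$, then $t$ takes the value $U$.
It then takes every value $f(U)$, that is, every non-empty subset of $U$.
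Hence $|\Delta^\I|\geq2^p-1$.
\end{proof}

\subsection{\Lite\ KBs and sets of one size}\label{sec:lite}

For \Lite, the spectrum has no gap above its least positive element.
The following is Lemma~6 of \citet{MP25}, together with the restriction on shapes in their Theorem~5.

\begin{theorem}\label{thm:lite}
Let $\K$ be a \Lite\ KB and $C$ a concept name.
If $\Sp_\K(q_C)$ contains a positive integer $n$, then it contains $n+1$.
Hence, if non-trivial, it is $\{\infty\}$, $\{0,\infty\}$, $\iv{M}{\infty}$ or $\{0\}\cup\iv{M}{\infty}$ for some $M\in\NN$.
\end{theorem}

Like them, we attach to a given model a structure with one instance of $C$.
Here that structure is simply the top layer of $\I_k$.
Let $L_k$ be the set of subsets of $\Delta^\I$ of size exactly $k$, regarded as new elements.
Start from the disjoint union of $\I$ and the restriction of $\I_k$ to $L_k$.
For $X\in L_k$ and a role $r$, call $(X,r)$ a \emph{defect} if $X\subseteq(\exists r)^\I$ but $X$ has no $r$-successor in $L_k$.
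Repair each defect $(X,r)$ by making one element of the non-empty set $(\exists r^-)^\I$ an $r$-successor of $X$.
Let $\J_k$ be the result.

\begin{lemma}\label{lem:layer}
If $\I$ is a model of a \Lite\ KB, then so is $\J_k$ for every $k\geq1$.
\end{lemma}

\begin{proof}
The repairs do not change the basic concepts satisfied by elements of $\Delta^\I$.
A set $X\in L_k$ satisfies a basic concept $B$ in $\J_k$ iff $X\subseteq B^\I$.
For $B=\exists r$, this follows from (R1) and the definition of the repairs.
So the ABox and all inclusions hold.

Let $\top\sqsubseteq\one r.\top$ be in the TBox.
By Lemma~\ref{lem:power}, a set $X\in L_k$ has at most one $r$-successor in $L_k$.
It receives an $r$-successor in $\Delta^\I$ only if it has none in $L_k$, and then only one.
An element of $\Delta^\I$ can gain an $r$-successor only from a defect $(X,r^-)$, and there is no such defect.
Indeed, if $X\subseteq(\exists r^-)^\I$, choose an $r^-$-successor of each element of $X$.
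These are pairwise distinct, as $r$ is functional in $\I$, so they form an $r^-$-successor of $X$ in $L_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lite}]
If $\I\models\K$ and $|C^\I|=n$, then $\J_n$ has exactly one further instance of $C$, namely the set $C^\I$.
The list of shapes follows with Lemma~\ref{lem:sum}.
\end{proof}

\section{Spectra of role names}\label{sec:roles}

The same two constructions give the restrictions on role spectra over \Horn\ and \Lite\ stated in \citep[Section~5]{MP25}.
In both proofs below, $\I$ is a model of $\K$ in which $r^\I$ is finite and non-empty, and
\[
X=(\exists r)^\I,\qquad Y=(\exists r^-)^\I,\qquad k=\max(|X|,|Y|).
\]
The pair $(X,Y)$ satisfies (R1) and (R2), so it is an $r$-edge of $\I_k$.

\begin{theorem}\label{thm:horn-roles}
Every non-trivial \Horn-role realizable set has one of the forms listed in Theorem~\ref{thm:horn}.
\end{theorem}

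\begin{proof}
By Lemma~\ref{lem:sum}, it suffices to show that if $\Sp_\K(q_r)$ contains a positive integer $|r^\I|$, then it contains all large integers.

Suppose first that some $s\in\{r,r^-\}$ is functional in $\I$.
Obtain $\K'$ from $\K$ by adding $\top\sqsubseteq\one s.\top$ and $C\equiv\exists s$, with $C$ fresh.
Then $\Sp_{\K'}(q_C)$ is a subset of $\Sp_\K(q_r)$ and contains $|r^\I|$, so Theorem~\ref{thm:horn} applies.

Otherwise, we join two copies of a model by one edge, as \citet{MP25} do for \ALCI.
The number $m=|r^{\I_k}|$ is positive, and it is finite since every $r$-edge of $\I_k$ leads from a subset of $X$ to a subset of $Y$.
Two disjoint copies of $\I_k$ form a model with answer $2m$.
Add an $r$-edge from $X$ in the first copy to $Y$ in the second.
For every role $s$, the map that folds both copies onto $\I_k$ still sends the $s$-successors of an element onto the $s$-successors of its image.
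By induction on concepts, no concept changes its extension, so all inclusions still hold.

By Lemma~\ref{lem:power}, the new edge can violate a restriction $D\sqsubseteq\one s.E$ only in two ways: either $s=r$, $X\subseteq D^\I$ and $Y\subseteq E^\I$, or $s=r^-$, $Y\subseteq D^\I$ and $X\subseteq E^\I$.
As $\I$ satisfies the restriction, $s$ would then be functional in $\I$, which we excluded.
So $2m+1$ is also an answer, and we conclude by Lemma~\ref{lem:consecutive}.
\end{proof}

\begin{theorem}\label{thm:lite-roles}
Theorem~\ref{thm:lite} also holds with a role name $r$ in place of $C$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:layer}, it suffices to show that $\J_k$ has exactly one $r$-edge more than $\I$.
Each new $r$-edge has an endpoint in $L_k$.
A source in $L_k$ is a $k$-element subset of $X$, hence equals $X$.
Likewise, a target in $L_k$ equals $Y$.
If $|X|=|Y|$, then $(X,Y)$ is an $r$-edge within $L_k$.
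Neither $(X,r)$ nor $(Y,r^-)$ is then a defect, so this is the only new $r$-edge.
If $|X|>|Y|$, then $Y\notin L_k$, and the only new $r$-edge is the repair of $(X,r)$.
The case $|X|<|Y|$ is symmetric.
\end{proof}

\section{Conclusion}

The absence of periodicity in \Horn\ spectra follows from one closure property: the sets of at most $k$ elements of a model form a model.
Cycle reversion is thus not needed to restrict the shapes of spectra.
It does provide information that our argument, which starts from a given model, does not.
It tests whether a concept can be finite at all, and \citet{MP25} use it to bound the least positive integer answer polynomially in the size of the ABox, a bound on which their complexity analysis relies.

We leave open an exact description of the \Horn-concept realizable sets.
Lemma~\ref{lem:power} provides necessary conditions beyond Theorem~\ref{thm:horn}: together with a positive integer $n$, such a set contains $\binom n1+\dots+\binom nk$ for every $k\geq1$.

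\begin{thebibliography}{99}

\bibitem[Baader et~al.(2017)]{BHLS17}
F.~Baader, I.~Horrocks, C.~Lutz, and U.~Sattler.
\emph{An Introduction to Description Logic}. Cambridge University Press, 2017.

\bibitem[Bienvenu et~al.(2020)]{BMT20}
M.~Bienvenu, Q.~Mani\`ere, and M.~Thomazo.
Answering counting queries over DL-Lite ontologies. In \emph{Proc.\ IJCAI}, 2020. arXiv:2009.09801.

\bibitem[Brink(1993)]{Bri93}
C.~Brink.
Power structures. \emph{Algebra Universalis}, 30:177--216, 1993.

\bibitem[Chen et~al.(2011)]{CDG11}
H.~Chen, V.~Dalmau, and B.~Gru{\ss}ien.
Arc consistency and friends. arXiv:1104.4993, 2011.

\bibitem[Cosmadakis et~al.(1990)]{CKV90}
S.~S. Cosmadakis, P.~C. Kanellakis, and M.~Y. Vardi.
Polynomial-time implication problems for unary inclusion dependencies. \emph{Journal of the ACM}, 37(1):15--46, 1990.

\bibitem[Dalmau and Pearson(1999)]{DP99}
V.~Dalmau and J.~Pearson.
Closure functions and width 1 problems. In \emph{Proc.\ CP}, 1999.

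\bibitem[Feder and Vardi(1998)]{FV98}
T.~Feder and M.~Y. Vardi.
The computational structure of monotone monadic SNP and constraint satisfaction: A study through Datalog and group theory. \emph{SIAM Journal on Computing}, 28(1):57--104, 1998.

\bibitem[Gogacz et~al.(2019)]{GGI19}
T.~Gogacz, V.~Guti\'errez-Basulto, Y.~A. Ib\'a\~nez-Garc\'ia, F.~Murlak, M.~Ortiz, and M.~\v{S}imkus.
Ontology focusing: Knowledge-enriched databases on demand. arXiv:1904.00195, 2019.

\bibitem[Ib\'a\~nez-Garc\'ia et~al.(2014)]{ILS14}
Y.~A. Ib\'a\~nez-Garc\'ia, C.~Lutz, and T.~Schneider.
Finite model reasoning in Horn description logics. In \emph{Proc.\ KR}, 2014.

\bibitem[Jung et~al.(2019)]{JPWZ19}
J.~C. Jung, F.~Papacchini, F.~Wolter, and M.~Zakharyaschev.
Model comparison games for Horn description logics. In \emph{Proc.\ LICS}, 2019. arXiv:1904.06919.

\bibitem[Kostylev and Reutter(2015)]{KR15}
E.~V. Kostylev and J.~L. Reutter.
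Complexity of answering counting aggregate queries over DL-Lite. \emph{Journal of Web Semantics}, 33:94--111, 2015.

\bibitem[Mani\`ere and Przyby{\l}ko(2025)]{MP25}
Q.~Mani\`ere and M.~Przyby{\l}ko.
Spectra of cardinality queries over description logic knowledge bases. In \emph{Proc.\ AAAI}, pages 15067--15074, 2025. Full version, whose numbering we follow: arXiv:2412.12929.

\bibitem[Rosati(2008)]{Ros08}
R.~Rosati.
Finite model reasoning in DL-Lite. In \emph{Proc.\ ESWC}, 2008.

\end{thebibliography}

\end{document}
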